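# Nearest Neighbor Entropy Losses at Finite Batch Size: When Is the Uniform Distribution Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning spreads features over the unit sphere by maximizing an entropy estimate computed on a minibatch. Two standard choices are the Kozachenko–Leonenko estimator, known there as the KoLeo regularizer, and the soft nearest neighbor estimator inside the InfoNCE loss. Both are justified by a large-batch limit in which the uniform distribution is optimal. We show that this optimality fails at finite batch size. In dimension $d\ge300$, the uniform distribution minimizes the expected KoLeo loss if and only if the batch has two points. For InfoNCE with aligned positives, in every dimension, at every temperature and for every finite number of negatives, every local minimizer is supported on a closed set of measure zero. We then use the shared-radius mechanism of the KSG mutual information estimator to build a fixed $k$ nearest neighbor loss without this defect. Its mean is strictly convex, vanishes only at the uniform distribution, and converges to the relative entropy for every distribution.

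## 1 Introduction

Entropy estimators are now widely used as training objectives. An encoder maps data to the sphere $\mathbb S=\{x\in\mathbb R^d:\|x\|=1\}$, $d\ge2$, and a term in the loss rewards a large estimated entropy of the features. The nearest neighbor estimator of Kozachenko and Leonenko (KL) [11] was put to this use in [18] and is part of DINOv2 [16]. Wang and Isola [21] identified an entropy estimate in the contrastive loss InfoNCE [15]. The rationale in both cases is that the uniform distribution $\sigma$ has the largest entropy.

Training, however, minimizes the *expected estimate on a batch of fixed size*. Let $X_1,\dots,X_N$ be i.i.d. features with law $\mu$. We call a loss **proper** at batch size $N$ if $\sigma$ is the unique minimizer of its expectation over all Borel probability measures $\mu$ on $\mathbb S$. Consistency of the estimator does not imply properness, because the optimizer chooses $\mu$ after $N$ is fixed and can exploit the bias. The main guarantees for InfoNCE concern either $N\to\infty$ or freely placed points [10, 21]. To our knowledge, properness at a general finite batch size has been open for both losses.

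Section 4 draws on the analysis of fixed $k$ nearest neighbor ($k$-NN) estimators by Gao, Oh and Viswanath [6]. They observe that thin supports make the KL estimate too large. They also explain why the estimator of Kraskov, Stögbauer and Grassberger (KSG) [12] does better. It evaluates several entropy terms at one shared radius, the counts are binomial given that radius, and the errors cancel. They call this *correlation boosting*. The first observation resembles one way an optimizer can cheat, and the second leads to a repair.

**Main results.**

- For $d\ge300$ the KL loss is proper exactly when $N=2$. For every $N\ge3$, the uniform distribution is not even a local minimizer. On the circle, the KL loss is proper for every $N$.
- The contrastive loss is never proper, and all its local minimizers are singular.
- A fixed $k$-NN loss with a shared radius is proper for all $N\ge 2$, $k$ and $d$, and still recovers the entropy in the limit.

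### 1.1 KL Loss and Its Minimizers

The KL loss is

$$L_{\rm KL}(\mu)=\mathbb E\Big[-\log\min_{2\le j\le N}\|X_1-X_j\|\Big].\tag{1}$$

Up to constants, it is the negative mean of the KL entropy estimator with $k=1$.

**Main result.** In high dimension, arbitrarily small changes to the uniform density lower (1). For batch sizes polynomial in $d$, a finite union of great circles, which has entropy $-\infty$, does much better than $\sigma$. The first claim rests on two steps.

1. We condition on the nearest neighbor radius $R$ determined by all but one of the neighbors. The second variation of the loss is then at most a pair energy, with kernel proportional to $\mathbb E\log_+(R/\|x-y\|)$.
2. The radius concentrates, uniformly in $N$. The kernel therefore has a sharp bend at the typical radius, which rules out positive definiteness.

### 1.2 Contrastive Loss and Its Minimizers

Replacing the nearest neighbor by a soft maximum gives

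$$L_{\rm soft}(\mu)=\mathbb E\log\Big(c+\sum_{j=2}^N e^{\beta\langle X_1,X_j\rangle}\Big),\qquad \beta>0,\ c\ge0.\tag{2}$$

With $c=e^\beta$, this is InfoNCE with $N-1$ negatives and perfectly aligned positives, up to an additive constant. With $c=0$ it is the decoupled contrastive loss [23].

**Main result.** Apart from the case $c=0$, $N=2$, no local minimizer of (2) has a density. On the circle, every local minimizer has finite support.

### 1.3 Outline

Sections 2 and 3 state the results for the two losses. Section 4 constructs the shared-radius loss, and Section 5 discusses earlier work. The proofs occupy Sections 6 through 9.

## 2 Minimizers of the KL Loss

### 2.1 Optimality of the Uniform Distribution

**Theorem 1.**

(a) *If $d=2$, then $L_{\rm KL}$ is proper for every $N\ge2$.*

(b) *If $d\ge300$ and $N\ge3$, there is a bounded function $g$ with $\int g\,d\sigma=0$ such that*
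$$L_{\rm KL}\big((1+\varepsilon g)\sigma\big)<L_{\rm KL}(\sigma)\qquad\text{for all sufficiently small }\varepsilon\ne0.$$

For $N=2$, the loss is the logarithmic energy, whose unique minimizer is known to be $\sigma$ [3]. Part (b) therefore decides properness at every batch size when $d\ge300$. This covers the feature dimensions of DINOv2, which range from 384 to 1536. Since the threshold does not depend on $N$, enlarging the batch never restores properness.

We have not optimized the constant 300. The range $3\le d<300$, $N\ge3$ remains open.

### 2.2 Size of the Gap

Nearly orthogonal points are at distance about $\sqrt2$, so we measure the loss from that baseline:
$$\Delta(\mu)=L_{\rm KL}(\mu)+\log\sqrt2 .$$

**Theorem 2.** *Every $\mu$ satisfies $\Delta(\mu)\ge1/(4d)$. For each $a>0$ there are constants $c_0,C_0>0$ such that, for all large $d$ and all $3\le N\le d^a$,*
$$\Delta(\sigma)\ge c_0\sqrt{\frac{\log N}{d}},\qquad \Delta(\mu^*)\le C_0\min\Big\{\frac Nd,\frac1{\sqrt d}\Big\},$$
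*where $\mu^*$ is uniform on a suitable finite union of great circles.*

Thus $\Delta(\mu^*)/\Delta(\sigma)\to0$ as $d\to\infty$, uniformly over these batch sizes. For bounded $N$, the optimal value has order $1/d$, while the value at $\sigma$ is at least of order $1/\sqrt d$. The circles play the role of the thin rectangles in [6, Section 2.1]. They have no volume, but a batch seldom contains two points close enough to reveal this.

## 3 Minimizers of the Contrastive Loss

The loss (2) is weakly continuous in $\mu$, so it has minimizers. We understand local minimality in total variation distance, which includes local minimality in the weak topology.

**Theorem 3.** *Let $d\ge2$, $\beta>0$ and $N\ge2$, and suppose that $c>0$ or $N\ge3$. The support of every local minimizer of $L_{\rm soft}$ lies in the zero set of a nonzero real-analytic function on $\mathbb S$. In particular, the support has $\sigma$-measure zero, and it is finite if $d=2$.*

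We now translate this to the setting of [21]. Let $(\xi,\xi^+)$ be a positive pair with equal marginals, and let $\xi_2,\dots,\xi_N$ be independent draws from that marginal. The InfoNCE loss of a measurable encoder $f$ with values in $\mathbb S$ is
$$\mathcal L(f)=\mathbb E\log\Big(1+\sum_{j=2}^N e^{\beta\langle f(\xi),f(\xi_j)\rangle-\beta\langle f(\xi),f(\xi^+)\rangle}\Big).$$
Call $f$ *aligned* if $f(\xi)=f(\xi^+)$ almost surely, and *uniform* if $f(\xi)\sim\sigma$.

**Corollary 1.** *Suppose an aligned and uniform encoder exists. For all $d\ge2$, $\beta>0$ and $N\ge2$, the minimum of $\mathcal L$ is attained, and every minimizer maps almost all data into a closed set of $\sigma$-measure zero. In particular, no minimizer is uniform.*

The appendix of [21] states that with a single negative, aligned and uniform encoders are exact minimizers. Corollary 1 contradicts that statement, and one case can be checked by hand. Take $d=N=2$. Since
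$$\log(1+e^x)=\log2+x/2+x^2/8-x^4/192+O(x^6),$$
the coefficient of $\cos4\theta$ in $\log(1+e^{\beta(\cos\theta-1)})$ is $-\beta^4/1536+O(\beta^6)$. For small $\beta$, the density $1+\varepsilon\cos4\theta$ therefore improves on $\sigma$.

There is no conflict with the large-batch theorem of [21]. Singular measures can converge weakly to $\sigma$ as $N\to\infty$, and their advantage in loss can be very small. Our results concern the minimizers over all distributions. They do not predict where gradient descent stops for a particular architecture.

## 4 Correlation Boosting and a Proper Loss

In (1), the distribution being optimized controls the center of the ball, its radius and the points inside it. Following the KSG construction, we take the ball from one sample and reuse it for counting in another.

**New loss.** Fix $k\ge1$ and $M\ge k+1$. Draw reference points $U_1,\dots,U_M$ i.i.d. from $\sigma$, independently of the batch. Let $\rho_i$ be the distance from $U_i$ to its $k$th nearest other reference point, and let
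$$n_i=\#\{j\le N:\|X_j-U_i\|\le\rho_i\}.$$
The radius $\rho_i$ is both a $k$-NN distance in the reference sample and an $(n_i+k)$-NN distance in the pooled sample. When the two corresponding KL estimates are subtracted, the volume of the ball cancels and only digamma terms remain. Weighting each ball by its count leads to

$$\widehat D=\frac1{kN}\sum_{i=1}^M n_i\,\psi(n_i+k)-\psi(k+1)+\psi(M+1)-\psi(N+M),\tag{3}$$

where $\psi$ is the digamma function. Write $L_{\rm SR}(\mu)=\mathbb E\widehat D$ for this shared-radius loss.

Let $B(u,r)$ be the closed ball in $\mathbb S$, and let $V(r)=\sigma(B(u,r))$. Let $\mu_r$ be the probability measure with density $u\mapsto\mu(B(u,r))/V(r)$ relative to $\sigma$. With $D(\cdot\|\cdot)$ denoting relative entropy, set
$$D_M(\mu)=\frac Mk\,\mathbb E\big[V(\rho_1)\,D(\mu_{\rho_1}\|\sigma)\big].$$

**Theorem 4.** *Let $d\ge2$, $N\ge2$, $k\ge1$ and $M\ge k+1$.*

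(a) *$L_{\rm SR}$ is strictly convex, $L_{\rm SR}(\sigma)=0$, and $L_{\rm SR}(\mu)>0$ for every $\mu\ne\sigma$.*

(b) *For every $\mu$,*
$$D_M(\mu)-\frac MN\le L_{\rm SR}(\mu)\le D_M(\mu)\le D(\mu\|\sigma).$$

(c) *If $k$ is fixed, $M\to\infty$ and $M/N\to0$, then $L_{\rm SR}(\mu)\to D(\mu\|\sigma)\in[0,\infty]$ for every $\mu$.*

Let $H$ denote differential entropy on the sphere. By (a) and (b), the estimate $H(\sigma)-\widehat D$ has mean between $H(\mu)$ and $H(\sigma)$ at every batch size. No distribution can appear, on average, more spread out than the uniform one. As in the KSG estimator, $k$ stays fixed in (c) while the counts grow.

The counts are piecewise constant in the batch, but the radius can be averaged out. Let $r_1\le\dots\le r_N$ be the distances from $U_i$ to the batch, and put $\phi(n)=n\psi(n+k)$. Then $\phi(n_i)$ can be replaced by
$$\sum_{j=1}^N\big(\phi(j)-\phi(j-1)\big)\,\mathbb P(\rho_1\ge r_j).$$
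This has the same mean and is continuous and almost everywhere differentiable in the batch. We have not evaluated the loss experimentally.

## 5 Related Work

The statistical theory of fixed $k$-NN estimators bounds the error for a fixed density or over a smoothness class [1, 6, 9]. Such bounds do not locate the minimizer of the expected estimate, since the competing distributions may vary at the nearest neighbor scale. From [6] we take, for Theorem 4, the conditioning on the radius and the binomial law of the counts.

For contrastive losses, the closest work is [21]. Koromilas et al. [10] compare optimal finite configurations with the large-batch limit, and note that pairwise kernel losses have a mean that does not depend on the batch size. Such losses can be proper, but they do not estimate entropy. Recent work proposes other uniformity regularizers [14], and shows that clustered distributions come close to the optimum of some kernel regularizers [19]. In our results, singular distributions are strictly better than the uniform one. Hardin, Saff and Vlasiuk [8] study the limiting distribution of deterministic configurations that minimize $k$-NN Riesz energies. There the points are placed jointly, whereas a minibatch is drawn independently.

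The relation between positive definiteness and optimality of $\sigma$ is classical for pair energies [3]. Bilyk et al. [2] show that minimizers of an analytic pair energy on the sphere have support with empty interior, unless the kernel is positive definite up to a constant. Theorem 3 is an $N$-body result of this kind, and its proof shows that the positive definite case never occurs for InfoNCE. Using analyticity to force a small support goes back at least to Smith [20].

The counts in (3) also appear in Ross's version of the KSG estimator for a discrete and a continuous variable [17]. The function $n\psi(n)$ appears in Grassberger's entropy estimator [7]. The proof of Lemma 2 uses a standard test-function method for Poincaré inequalities; see [4].

## 6 Proof of Theorem 1

**Part (a).** Write $X_j=e^{iQ(S_j)}$, where the $S_j$ are i.i.d. uniform on $\mathbb R/\mathbb Z$ and $Q$ is nondecreasing with $Q(s+1)=Q(s)+2\pi$. Let $a$ and $b$ be the gaps from $S_1$ to the next and the previous sample. They are independent of $S_1$, and $a+b\le1$. The angle from $X_1$ to its nearest neighbor is $\Theta=\min\{A,B\}\le\pi$, where
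$$A=Q(S_1+a)-Q(S_1),\qquad B=Q(S_1)-Q(S_1-b).$$
Given $(a,b)$, the means of $A$ and $B$ are $2\pi a$ and $2\pi b$. The function $\chi(\theta)=\log(2\sin(\theta/2))$ is increasing and strictly concave on $(0,\pi]$. Hence
$$\mathbb E[\chi(\Theta)\mid a,b]\le\chi(2\pi\min\{a,b\}),$$
and the right side is the value obtained under $\sigma$.

Equality forces $\Theta=2\pi\min\{a,b\}$ almost surely. On $\{a<b\}$ we then have $A\ge2\pi a$, and comparing means gives $A=2\pi a$. So $Q(s)-2\pi s$ is invariant, almost everywhere, under almost every small shift. It is therefore almost everywhere constant, and $\mu=\sigma$.

**Part (b).** We use three lemmas. The first is also needed for Theorem 3.

**Lemma 1.** *Let $L(\mu)=\mathbb E\,\ell(X_1,\dots,X_N)$ be the loss (1) or (2), and suppose $L(\mu)<\infty$. Put $K_\mu(x,y)=\mathbb E\,\ell(x,y,X_3,\dots,X_N)$. If $g$ is bounded and $\int g\,d\mu=0$, then $L((1+\varepsilon g)\mu)$ is a polynomial in $\varepsilon$ whose quadratic coefficient is at most*
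$$(N-1)\iint K_\mu(x,y)\,g(x)g(y)\,d\mu(x)\,d\mu(y).$$

Now let $\mu=\sigma$, $d\ge300$ and $N\ge3$. Fix $x\in\mathbb S$ and put
$$u_*=\min_{3\le j\le N}\big(1-\langle x,X_j\rangle\big).$$
Its law does not depend on $x$.

**Lemma 2.** $\operatorname{Var}(u_*)\le(\mathbb Eu_*)^2/(d-10)$.

Let $b=(d+2)/2$. For $u\ge0$, define
$$W(u)=\big(u(2-u)\big)_+^b,\qquad h(u)=\int_0^u\frac{W''(v)}v\,dv.$$

**Lemma 3.** *There is $\kappa>1$ with $\mathbb E\,h(\kappa u_*)<0$.*

By rotation invariance, $\mathbb E[\ell\mid X_i]$ is constant for each $i$. So the linear coefficient of $L_{\rm KL}((1+\varepsilon g)\sigma)$ vanishes. Up to an additive constant, $K_\sigma$ equals
$$K(x,y)=\tfrac12\,\mathbb E\log_+\frac{u_*}{1-\langle x,y\rangle},$$
where $\log_+=\max\{\log,0\}$. By Lemma 1, it suffices to find a bounded $g$ of mean zero with $\iint K\,g\,g\,d\sigma\,d\sigma<0$.

Take $\kappa$ from Lemma 3 and set $s=\kappa^{-1/2}<1$. Consider the points $x_\omega=(s\omega,\sqrt{1-s^2})$, with $\omega$ in the unit sphere of $\mathbb R^{d-1}$. They satisfy
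$$1-\langle x_\omega,x_{\omega'}\rangle=s^2v,\qquad v=1-\langle\omega,\omega'\rangle.$$
Let $Y$ be a nonzero real spherical harmonic of degree three, and let $\omega,\omega'$ be independent and uniform.

By the Funk–Hecke formula [3], for an integrable $F$, the quantity $\mathbb E[F(v)Y(\omega)Y(\omega')]$ is a positive multiple of the integral of $F(v)$ against $P_3(1-v)\,(v(2-v))^{(d-4)/2}$. Here $P_3$ is the Gegenbauer polynomial of that sphere. By Rodrigues' formula, this weight is a positive multiple of $W'''(v)$. So, for some $C>0$,

$$\mathbb E\big[K(x_\omega,x_{\omega'})Y(\omega)Y(\omega')\big]=C\,\mathbb E\int_0^2\log_+\!\Big(\frac{\kappa u_*}v\Big)W'''(v)\,dv=C\,\mathbb E\,h(\kappa u_*)<0,\tag{4}$$

where the second equality is an integration by parts.

Finally, define $g(t\omega,\sqrt{1-t^2})=Y(\omega)$ for $|t-s|\le\delta$, and $g=0$ elsewhere. This function is bounded and has mean zero. Two points of the band satisfy $\|x-x'\|^2\ge tt'\|\omega-\omega'\|^2$, which bounds $K$ by an integrable function of $(\omega,\omega')$. By dominated convergence, $\iint K\,g\,g\,d\sigma\,d\sigma$ divided by the squared measure of the band tends to (4) as $\delta\to0$. It is therefore negative for small $\delta$. ∎

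### 6.1 Proof of Lemma 1

We have $L((1+\varepsilon g)\mu)=\mathbb E[\ell\prod_i(1+\varepsilon g(X_i))]$. The quadratic coefficient is
$$(N-1)\,\mathbb E[\ell\,g(X_1)g(X_2)]+\binom{N-1}2\mathbb E[\ell\,g(X_2)g(X_3)].$$
The first term is the stated bound, and the second is absent if $N=2$. We show that the second is never positive. The two losses have the representations
$$-\log2+\int_0^2\Big(1-\prod_{j\ge2}\mathbf 1\{\|X_1-X_j\|>s\}\Big)\frac{ds}s,\qquad \int_0^\infty\Big(e^{-s}-e^{-sc}\prod_{j\ge2}e^{-se^{\beta\langle X_1,X_j\rangle}}\Big)\frac{ds}s.$$
For each batch, the integrand has constant sign in $s$, so Fubini's theorem applies.

In both cases the integrand is a constant minus a nonnegative multiple of $\prod_{j\ge2}w_s(X_1,X_j)$, with $w_s\ge0$. Constants contribute nothing, because $g$ has mean zero. The product satisfies
$$\mathbb E\Big[g(X_2)g(X_3)\prod_{j\ge2}w_s(X_1,X_j)\Big]=\mathbb E\Big[\Big(\int w_s(X_1,y)g(y)\,d\mu(y)\Big)^2\prod_{j\ge4}w_s(X_1,X_j)\Big]\ge0.\qquad∎$$

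### 6.2 Proof of Lemma 2

The variables $u_j=1-\langle x,X_j\rangle$ are i.i.d. with density $p(u)\propto(u(2-u))^{\gamma-1}$ on $(0,2)$, where $\gamma=(d-1)/2$. Define
$$q(u)=-\frac{(p(u)/u^2)'}{p(u)}=-\frac{\gamma-3}{u^3}+\frac{\gamma-1}{u^2(2-u)}.$$
With $z=u/(2-u)$, we have
$$u^4q'(u)=3(\gamma-3)+(\gamma-1)(z^2-2z)\ge2\gamma-8=d-9.$$
Let $u,\tilde u$ be independent with density $p$. Then $\mathbb Eq(u)=0$ and $\mathbb E[q(u)\mathbf 1\{u>v\}]=p(v)/v^2$. It follows that
$$\mathbb E\big[(q(u)-q(\tilde u))\mathbf 1\{\tilde u<v<u\}\big]=p(v)/v^2.$$
For a Lipschitz function $F$ and $\tilde u<u$, Cauchy–Schwarz gives
$$(F(u)-F(\tilde u))^2\le(q(u)-q(\tilde u))\int_{\tilde u}^u\frac{F'(v)^2}{q'(v)}\,dv.$$
Taking expectations over the event $\{\tilde u<u\}$,
$$\operatorname{Var}F(u)\le\int_0^2\frac{F'(v)^2}{q'(v)}\frac{p(v)}{v^2}\,dv\le\frac{\mathbb E[u^2F'(u)^2]}{d-9}.$$
Apply this in each coordinate of $u_*=\min_ju_j$, and sum using the Efron–Stein inequality. Only the minimizing coordinate has a nonzero derivative, so $\operatorname{Var}(u_*)\le\mathbb Eu_*^2/(d-9)$. Rearranging proves the lemma. ∎

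### 6.3 Proof of Lemma 3

Put $Q(u)=W(u)/u^2$ and $J(u)=\int_0^uW(v)v^{-3}\,dv$. Two integrations by parts give
$$h(u)=\frac{W'(u)}u+\frac{W(u)}{u^2}+2J(u)=\frac d{du}\big[uQ(u)+2uJ(u)\big].$$
Since $h$ is bounded and continuous, the function
$$\Gamma(\kappa)=\kappa\,\mathbb E\big[Q(\kappa u_*)+2J(\kappa u_*)\big]$$
has derivative $\mathbb Eh(\kappa u_*)$. Set $\kappa_0=1/\mathbb Eu_*$. Because $N\ge3$, we have $\mathbb Eu_*\le\mathbb Eu_3=1$, so $\kappa_0\ge1$. By the mean value theorem, it suffices to prove that $\Gamma(3\kappa_0/2)<\Gamma(\kappa_0)$.

Let $Z=\kappa_0u_*$. It has mean one and, by Lemma 2, variance at most $\nu=1/(d-10)\le1/290$. Also $b\ge151$.

*Lower bound at $\kappa_0$.* The quantity $\sqrt{W(Z)}=(1-(Z-1)^2)_+^{b/2}$ is a convex nonincreasing function of $(Z-1)^2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\frac{\Gamma(\kappa_0)}{\kappa_0}\ge\mathbb EQ(Z)\ge\frac{\big(\mathbb E\sqrt{W(Z)}\big)^2}{\mathbb EZ^2}\ge(1-\nu)^{b+1}\ge\exp\Big(-\frac{d+4}{2(d-11)}\Big)>0.59.$$

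*Upper bound at $3\kappa_0/2$.* For $|t|<1$,
$$Q(1+t)=(1-t^2)^{b-2}(1-t)^2\le e^{-(b-2)t^2-2t}.$$
So $Q\le e^{1/149}<1.01$ everywhere, and $Q(u)<0.002$ for $u\ge1.2$. Chebyshev's inequality gives $\mathbb P(Z<0.8)\le25/290$. Together these yield $\mathbb EQ(3Z/2)<0.09$. Moreover,
$$J(\infty)=\int_{-1}^1(1-t^2)^{b-3}(1+3t^2)\,dt\le\int_{\mathbb R}e^{-(b-6)t^2}dt\le\sqrt{\pi/145}<0.1475.$$
Hence $\Gamma(3\kappa_0/2)/\kappa_0<\tfrac32(0.09+0.295)<0.58$. ∎

## 7 Proof of Theorem 2 on the Size of the Gap

Let $t_j=\langle X_1,X_j\rangle$ and $T=\max_{j\ge2}t_j$, so that $\Delta(\mu)=-\frac12\mathbb E\log(1-T)$.

**Any distribution.** We have $-\log(1-t)\ge t+t^2/2+t^3/3$ for $t<1$. Also $\mathbb Et_2^m=\|\mathbb EX_1^{\otimes m}\|^2\ge0$ for each integer $m\ge1$. For $m=2$ this is at least $1/d$, since $\mathbb EX_1X_1^\top$ has trace one. As $T\ge t_2$, we get $\Delta(\mu)\ge1/(4d)$.

**The uniform distribution.** Here the $t_j$ are i.i.d. and symmetric. The negative part of $T$ satisfies $T_-\le(t_2)_-\mathbf 1\{t_3<0\}$, so $\mathbb ET_-\le\frac12\mathbb ET_+$. Therefore
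$$\Delta(\sigma)\ge\tfrac12\mathbb ET\ge\tfrac14\mathbb ET_+.$$
For $z^2\le d/2$, the density of $\sqrt d\,t_j$ at $z$ is at least an absolute constant times $e^{-z^2}$. Integrate over $[z_0,z_0+1]$ with $z_0=\frac12\sqrt{\log N}$. This gives $\mathbb P(\sqrt d\,t_j>z_0)\ge c_1N^{-1/2}$ for a constant $c_1>0$. Hence $\mathbb P(\sqrt d\,T>z_0)$ is bounded below by a positive constant, which proves the bound on $\Delta(\sigma)$.

**Unions of circles.** Embed $\mathbb C^q$ in $\mathbb R^d$, where $2q\le d$. Take unit vectors $v_1,\dots,v_m\in\mathbb C^q$ whose pairwise Hermitian products have modulus at most $\zeta\le1/2$. Let $\mu$ be the law of $e^{i\theta}v_I$, with $\theta$ and $I$ independent and uniform.

A neighbor on another circle satisfies $-\frac12\log(1-t_j)\le\zeta$. A neighbor lies on the same circle with probability $1/m$, and then its angle $\alpha$ to $X_1$ is uniform on $[0,\pi]$. In that case, concavity of the sine gives
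$$-\tfrac12\log(1-t_j)=\log\frac{\sqrt2}{2\sin(\alpha/2)}\le\log_+\frac{\pi}{2\alpha},$$
and the right side has mean $1/2$. Bounding the maximum over such neighbors by a sum,
$$\Delta(\mu)\le\zeta+\frac{N-1}{2m}.$$

An orthonormal basis has $\zeta=0$ and $m=\lfloor d/2\rfloor$, which gives $\Delta(\mu)=O(N/d)$.

For the other bound, choose a prime $q\in[d/5,d/2]$ and let $r=\lceil a\rceil+1<q$. Use the vectors $q^{-1/2}(e^{2\pi iP(x)/q})_{x\in\mathbb F_q}$, where $P$ ranges over the $q^r$ polynomials of degree at most $r$ with zero constant term. Weil's bound [22] states that
$$\Big|\sum_{x\in\mathbb F_q}e^{2\pi iP(x)/q}\Big|\le(\deg P-1)\sqrt q\qquad\text{if }1\le\deg P<q.$$
Applied to differences of polynomials, it gives $\zeta\le(r-1)/\sqrt q$. Since $N/m\le5^r/d$, we obtain $\Delta(\mu)=O_a(d^{-1/2})$. ∎

## 8 Proof of Theorem 3 on the Contrastive Loss

Call a symmetric real kernel $K$ *conditionally positive* on a set $E$ if $\sum_{i,j}a_ia_jK(x_i,x_j)\ge0$ for all finite families of points $x_i\in E$ and real numbers $a_i$ with $\sum_i a_i=0$. Call $E\subseteq\mathbb S$ a *uniqueness set* if no nonzero real-analytic function on $\mathbb S$ vanishes on $E$. Let $\mathcal D_\delta$ be the open $\delta$-neighborhood of $\mathbb S$ in $\mathbb C^d$.

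**Lemma 4.** *Suppose a symmetric real kernel on $\mathbb S$ has a bounded holomorphic extension to $\mathcal D_\delta\times\mathcal D_\delta$. If it is conditionally positive on a uniqueness set, then it is conditionally positive on $\mathbb S$.*

**Lemma 5.** *Let $A$ be a random variable with values in $[a_-,a_+]\subset(0,\infty)$, and let $F(t)=\mathbb E\log(A+e^{\beta t})$. Then $F(\langle x,y\rangle)$ is not conditionally positive on a great circle.*

Let $\mu$ be a local minimizer, and suppose that its support $E$ is a uniqueness set. The kernel of Lemma 1 is
$$K_\mu(x,y)=\mathbb E\log\big(A_x+e^{\beta\langle x,y\rangle}\big),\qquad A_x=c+\sum_{j=3}^Ne^{\beta\langle x,X_j\rangle}.$$
Let $K(x,y)=\frac12(K_\mu(x,y)+K_\mu(y,x))$.

At a local minimizer, the quadratic coefficient in Lemma 1 is nonnegative. So $\iint K\,g\,g\,d\mu\,d\mu\ge0$ for every bounded $g$ of mean zero. Given $x_i\in E$ and $\sum_i a_i=0$, take
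$$g=\sum_ia_i\frac{\mathbf 1_{B(x_i,r)}}{\mu(B(x_i,r))}$$
and let $r\to0$. This shows that $K$ is conditionally positive on $E$.

Extend the inner product bilinearly to $\mathbb C^d$. For small $\delta$ and $x,y\in\mathcal D_\delta$, the argument of the logarithm is bounded and its real part is bounded away from zero, uniformly in the $X_j$. So Lemma 4 applies, and $K$ is conditionally positive on $\mathbb S$.

The same then holds for the average of $K(Ox,Oy)$ over a uniformly random rotation $O$. This average is $\mathbb E\log(A_U+e^{\beta\langle x,y\rangle})$, with $U\sim\sigma$ independent of the $X_j$. Because $c>0$ or $N\ge3$, the variable $A_U$ is bounded away from zero and infinity. This contradicts Lemma 5.

Hence $E$ lies in the zero set of a nonzero real-analytic function. On the connected manifold $\mathbb S$ such a set has measure zero [13], and on the circle it is finite. ∎

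### 8.1 Proof of Lemma 4

Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\mathcal D_\delta$, and let $e_x\in\mathcal H$ represent evaluation at $x$. The operator
$$(\mathcal Kf)(z)=\int_{\mathcal D_\delta}K(z,\bar w)f(w)\,dw$$
is bounded on $\mathcal H$. By the reproducing property, $\langle\mathcal Ke_y,e_x\rangle=K(x,y)$ for $x,y\in\mathbb S$.

Let $E$ be the uniqueness set, fix $x_0\in E$, and let $\mathcal H_E$ be the closed span of $\{e_x-e_{x_0}:x\in E\}$. Since $K$ is real and symmetric on $\mathbb S$, conditional positivity on $E$ extends to complex coefficients. By continuity, $\langle\mathcal Kv,v\rangle\ge0$ for all $v\in\mathcal H_E$.

If $f\in\mathcal H$ is orthogonal to $\mathcal H_E$, then $f$ is constant on $E$. Its real and imaginary parts are real-analytic on $\mathbb S$, so $f$ is constant on $\mathbb S$. It follows that $e_x-e_{x_0}\in\mathcal H_E$ for every $x\in\mathbb S$, which proves the lemma. ∎

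### 8.2 Proof of Lemma 5

Write $F(\cos\theta)=a_0+\sum_{m\ge1}a_m\cos m\theta$. Conditional positivity on the circle would give $a_m\ge0$ for all $m\ge1$. Assume this.

The function $F$ is holomorphic in the strip $|\operatorname{Im}t|<\pi/\beta$. So $P(z)=\sum_{m\ge1}a_mz^m$ has radius of convergence $R>1$, and near the unit circle

$$P(z)=2F\Big(\frac{z+1/z}2\Big)-2a_0-P(1/z).\tag{5}$$

By analyticity, (5) holds for all real $z\in(1/R,R)$. Pringsheim's theorem [5, Theorem IV.6] says that a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $z=R$. But if $R$ were finite, the right side of (5) would be holomorphic near $R$. Hence $R=\infty$, and the Chebyshev series $a_0+\sum_ma_mT_m(t)$ extends $F$ to an entire function.

Consequently
$$G(t)=\frac{e^{-\beta t}F'(t)}\beta=\mathbb E\,\frac1{A+e^{\beta t}}$$
extends to an entire function. The expectation on the right is holomorphic on the set $\{t:e^{\beta t}\notin[-a_+,-a_-]\}$, which is open, dense and connected. So it equals $G$ there.

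Thus $G$ has period $2\pi i/\beta$ and is bounded when $|\operatorname{Re}t|$ is large. By periodicity it is bounded everywhere, and by Liouville's theorem it is constant. But $G$ is strictly decreasing on $\mathbb R$, a contradiction. ∎

### 8.3 Proof of Corollary 1

Take $c=e^\beta$, and let $\mu_f$ be the law of $f(\xi)$. Since $\langle f(\xi),f(\xi^+)\rangle\le1$, we have
$$\mathcal L(f)\ge L_{\rm soft}(\mu_f)-\beta,$$
with equality exactly when $f$ is aligned.

Every Borel probability measure on $\mathbb S$ is the image of $\sigma$ under a Borel map. Composing an aligned and uniform encoder with that map gives an aligned encoder with any prescribed feature law. So the minimizers of $\mathcal L$ are precisely the aligned encoders whose law minimizes $L_{\rm soft}$, and Theorem 3 applies. ∎

## 9 Proof of Theorem 4 on the Shared-Radius Loss

By rotation invariance, $\rho_1$ is independent of $U_1$. The volume $V=V(\rho_1)$ has the ${\rm Beta}(k,M-k)$ law, with mean $k/M$. Given $(U_1,\rho_1)$, the count $n_1$ is ${\rm Bin}(N,P)$, where $P=\mu(B(U_1,\rho_1))$. By Fubini's theorem,

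$$\mathbb E[P\mid\rho_1]=V.\tag{6}$$

Define $G(p)=\mathbb E[n\psi(n+k)]$ for $n\sim{\rm Bin}(N,p)$.

**Lemma 6.** *We have*
$$\frac Mk\,\mathbb E[V\log V]=\psi(k+1)-\psi(M+1)=\frac M{kN}\,\mathbb EG(V)-\psi(N+M).$$

**Lemma 7.** *For $0<p\le1$, we have $0<G''(p)\le N/p$ and $G(p)\ge Np\,(\psi(N)+\log p)$.*

By (3) and Lemma 6,

$$L_{\rm SR}(\mu)=\frac M{kN}\,\mathbb E\big[G(P)-G(V)\big].\tag{7}$$

**Part (a).** The mass $P$ is linear in $\mu$, and $G$ is strictly convex. The radius $\rho_1$ has a positive density on $(0,2)$. If two measures give the same $P$ almost surely, their projections on almost every direction have the same law. Their characteristic functions then agree, so the measures coincide. This proves strict convexity.

By (6) and Jensen's inequality, (7) is nonnegative. It vanishes at $\sigma$, and by strict convexity it vanishes nowhere else.

**Part (b).** By Lemma 7, the function $Np\log p-G(p)$ is convex. Jensen's inequality and (6) give
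$$L_{\rm SR}(\mu)\le\frac Mk\,\mathbb E[P\log P-V\log V]=D_M(\mu).$$
The measure $\mu_r$ is the image of $\mu$ under a Markov kernel that preserves $\sigma$. So $D(\mu_r\|\sigma)\le D(\mu\|\sigma)$ by data processing, and $D_M(\mu)\le D(\mu\|\sigma)$.

For the lower bound, apply the last inequality of Lemma 7 to $G(P)$ in (7), and apply Lemma 6 to $G(V)$. This gives
$$L_{\rm SR}(\mu)\ge D_M(\mu)+\psi(N)-\psi(N+M)\ge D_M(\mu)-M/N.$$

**Part (c).** As $r\to0$, the measures $\mu_r$ converge weakly to $\mu$. Lower semicontinuity of relative entropy gives $\liminf_{r\to0}D(\mu_r\|\sigma)\ge D(\mu\|\sigma)$. Under the probability weight $MV/k$, the volume $V$ has the ${\rm Beta}(k+1,M-k)$ law, so $\rho_1\to0$ in probability as $M\to\infty$. Hence $\liminf D_M(\mu)\ge D(\mu\|\sigma)$, and part (b) completes the proof. ∎

### 9.1 Proof of Lemma 6

Weighting by $MV/k$ turns $V$ into $V^*$, the $(k+1)$st smallest of $M$ independent uniform variables on $[0,1]$. The logarithm of the $j$th smallest of $m$ such variables has mean $\psi(j)-\psi(m+1)$. This gives the first equality.

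Add $N-1$ further uniform variables, and let $n'$ be the number of them below $V^*$. Since

$$G(p)=Np\,\mathbb E\,\psi\big({\rm Bin}(N-1,p)+k+1\big),\tag{8}$$

we have $\frac M{kN}\mathbb EG(V)=\mathbb E\psi(n'+k+1)$.

The same point $V^*$ has rank $n'+k+1$ among all $N+M-1$ variables. This rank depends only on their relative order, so it is independent of the pooled order statistics. Therefore
$$\mathbb E\log V^*=\mathbb E\psi(n'+k+1)-\psi(N+M),$$
which gives the second equality. ∎

### 9.2 Proof of Lemma 7

The second forward difference of $n\psi(n+k)$ is
$$\eta(n)=\frac1{n+k+1}+\frac k{(n+k)(n+k+1)}\in\Big(0,\frac1{n+1}\Big].$$
With $n\sim{\rm Bin}(N-2,p)$, we have $G''(p)=N(N-1)\,\mathbb E\eta(n)$ and

$$(N-1)\,\mathbb E\frac1{n+1}=\frac{1-(1-p)^{N-1}}p\le\frac1p.\tag{9}$$

This proves the bounds on $G''$.

The left side of (9) is also the derivative of $p\mapsto\mathbb E\psi({\rm Bin}(N-1,p)+1)$, and this function equals $\psi(N)$ at $p=1$. Integrating from $p$ to $1$ shows that it is at least $\psi(N)+\log p$. Since $\psi$ is increasing, the bound on $G$ follows from (8). ∎
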